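# Congregation by Convexity: A Short Proof of the Privacy Skyline Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The privacy skyline criterion of Chen, LeFevre and Ramakrishnan bounds an adversary's confidence that a target individual has a sensitive value. The adversary knows ℓ facts about the target, facts about *k* other individuals, and *m* members of the target's same-value family. The criterion can be checked in one scan because of the congregation theorem: under the random worlds assumption, some worst case has the *k* individuals in one group and the *m* family members in one group.

We give a short, self-contained proof of this theorem for single-valued, set-valued and multiset-valued sensitive attributes, including the boundary cases. One product formula covers all three kinds of attribute, and one convexity argument gives both congregation claims. The proof uses no derivatives and no induction on the number of groups.

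## 1. INTRODUCTION

A common way to publish personal data is to divide the individuals into groups and reveal only the multiset of sensitive values in each group. Outside information weakens this protection. Suppose that Tom is one of five patients in a group, each with one disease, and that exactly one of them has AIDS.

- With no further knowledge, the probability that Tom has AIDS is 1/5.
- If two of the other patients are known to have flu, it is 1/3.
- If it is also known that Tom has AIDS whenever a third patient does, it is 1/2.

In a real release, the people whom the adversary knows about may be scattered over many groups, and a safety check must cover every placement. Chen, LeFevre and Ramakrishnan [2] proved that scattering never helps the adversary. This *congregation* theorem (Theorem 1 of [2]) underlies their algorithms for checking and anonymizing data.

### 1.1 Contributions & Organization

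Our contribution is a simpler proof of that theorem. It rests on two observations.

1. If we place the copies of the sensitive value one at a time, instead of examining the individuals one at a time, all three data models obey the same product formula.
2. After one product is multiplied out, the adversary's odds are a sum of reciprocals of products of positive concave functions. The odds are therefore convex in each of the two allocations of individuals to groups, and are largest at a vertex.

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 states the theorem. Section 5 proves it and recovers the formula for the breach probability (Theorem 2 of [2]). The Appendix treats groups that are small enough to allow a certain breach.

## 2. THEORETICAL FRAMEWORK

The model is that of [2], with lighter notation.

### 2.1 Formalism

**Release candidate:** A release candidate $\mathbf D^*$ partitions a finite set of individuals into **QI-groups**. For each group $g$, it lists the $n_g$ members and the multiset of their sensitive values.

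**Reconstruction:** A reconstruction gives each occurrence of a value to a member of its group, subject to one of three constraints.

- **SVPI:** Everyone receives exactly one occurrence.
- **MVPI-Set:** Nobody receives the same value twice.
- **MVPI-Multiset:** There is no restriction.

We write $x\in u[S]$ when individual $u$ receives value $x$. Otherwise $u$ *lacks* $x$.

**Probability:** All reconstructions are equally likely, and we omit the conditioning on $\mathbf D^*$. Each constraint concerns a single group, so different groups are independent. In the MVPI cases each constraint also concerns a single value, so different values are independent as well.

### 2.2 Three-Dimensional Knowledge

Fix a sensitive value $\sigma$ and integers $\ell,k,m\ge 0$. Let $A$ be the event $\sigma\in t[S]$, where $t$ is the target. The adversary knows $K=K_t\wedge K_u\wedge K_v$, defined as follows.

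| | SVPI | MVPI (Set or Multiset) |
|---|---|---|
| $K_t$ | $\bigwedge_{i\le \ell}\ x_i\notin t[S]$ | $\bigwedge_{i\le \ell}\ (x_i\in t[S]\to A)$ |
| $K_u$ | $\bigwedge_{i\le k}\ y_i\in u_i[S]$ | $\bigwedge_{i\le k}\ \sigma\notin u_i[S]$ |
| $K_v$ | $\bigwedge_{i\le m}\ (\sigma\in v_i[S]\to A)$ | $\bigwedge_{i\le m}\ (\sigma\in v_i[S]\to A)$ |

A **grounding** chooses individuals $t,u_i,v_i$ and values $x_i,y_i$, with $u_i\ne t$, $v_i\ne t$ and $u_i\ne v_j$. As in [2, Appendix A3], the $u_i$ need not be distinct, and neither need the $v_i$ or the $x_i$. We consider only groundings with $\Pr(K)>0$, and assume that one exists, so that the following maximum is defined.

**Definition: Breach probability.** *$BP$ is the maximum of $\Pr(A\mid K)$ over all groundings.*

## 3. RELATED WORK

Martin et al. [4] introduced worst-case background knowledge for grouped data. They reduced implications with a common consequent to a ratio of probabilities, which they minimized by dynamic programming. Lemma 1 below is their identity [4, Section 3.3], in the form used in [2].

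The closest work is the original proof [2, Section 6 and Appendix]. It derives formulas separately for the three cases, settles the case of two groups, and then inducts on the number of groups. The two-group case needs four inequalities (Propositions 6–9 there), three of which are proved by computing second derivatives. The inequality for the $u_i$ in the multiset case passes through a chain of auxiliary functions and a limit.¹ The case $BP=1$ is left to the reader. That paper also has a journal version [3], whose full text we have not consulted. We know of no other proof.

Both theorems below are due to [2], as is the idea of using concavity to push an optimum to the boundary. The convexity facts we use are standard [1, Chapter 3]. For sampling without replacement, counting by copies is the familiar symmetry of the hypergeometric distribution. What we add is the common formula (1) and the expansion (3), which together replace the four inequalities and the induction.

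¹ Its last step asserts that $2y\log(1+1/y)\ge2$ for $y\ge1$. This is false, but the argument needs only the lower bound 1, which is true.

## 4. THE CONGREGATION PROPERTY

**Definition: Congregation.** *A grounding is congregated if $u_1,\dots,u_k$ lie in one QI-group and $v_1,\dots,v_m$ lie in one QI-group, possibly a different one.*

**Theorem 1.** *In each of the SVPI, MVPI-Set and MVPI-Multiset cases, and for all $\mathbf D^*$, $\sigma$ and $(\ell,k,m)$ for which $BP$ is defined, some congregated grounding attains $BP$.*

The proof is in Section 5. We first remove the implications. Call a grounding **admissible** if $\Pr(A\mid K)>0$. Equivalently, $\Pr(A\wedge K_u)>0$ and, in the SVPI case, no $x_i$ equals $\sigma$. Let $N$ be the event that $t$ lacks $\sigma$ and every $x_i$, and that every $v_i$ lacks $\sigma$.

**Lemma 1.** *An admissible grounding has $\Pr(A\mid K)=1/(1+NR)$, where the negated ratio $NR$ is*

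$$NR=\frac{\Pr(N\mid K_u)}{\Pr(A\mid K_u)}.$$

**Proof:** If $A$ holds, so does $K_t\wedge K_v$. If $A$ fails, then $K_t\wedge K_v$ holds exactly when $N$ does. Hence $K$ is the disjoint union of $K_u\wedge A$ and $K_u\wedge N$. ❑

## 5. UNIFORM FORMULAS & PROOF

### 5.1 Computation Formulas

Let $H$ be the set of groups in which $\sigma$ occurs, and let $s_f$ be the number of copies of $\sigma$ in $f\in H$. A random reconstruction can be generated by first placing these copies one at a time, each on a uniformly chosen available member. The number of members available to copy $r$, for $0\le r<s_f$, is

$$a_{f,r}=\begin{cases}n_f-r&\text{(SVPI and MVPI-Set),}\\ n_f&\text{(MVPI-Multiset).}\end{cases}$$

The largest number of members of $f$ who can lack $\sigma$ together is $z_f=\min_r a_{f,r}-1$.

For $j\le z_f$, any $j$ given members all lack $\sigma$ with probability $\prod_r(1-j/a_{f,r})$. Now let $j+h\le z_f$. Dividing two such products shows that, given that $j$ specified members lack $\sigma$, another $h$ specified members lack it with probability

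$$V_f(h,j)=\prod_{r}\Bigl(1-\frac{h}{a_{f,r}-j}\Bigr).\tag{1}$$

Call $f\in H$ **small** if $z_f\le k+m$. In a small group, the adversary can name everyone who lacks $\sigma$. This gives the following proposition, proved in the Appendix.

**Proposition 1.** *If $BP>0$ and some group is small, then some congregated grounding has $\Pr(A\mid K)=1$.*

For the rest of this subsection, suppose that no group is small. Fix a target $t$ in a group $g\in H$, and fix values $x_1,\dots,x_\ell$ (different from $\sigma$ in the SVPI case). We use the following notation.

- The **profile** of a grounding is the pair of vectors $(\kappa,\mu)$, where $\kappa_f$ and $\mu_f$ count the distinct $u_i$ and the distinct $v_i$ in $f\in H$.
- $\delta_f$ is 1 if $f=g$, and 0 otherwise.
- $\omega(j)=1/V_g(1,j)-1$.
- In the MVPI cases, $\lambda(j)$ is the probability that $t$ lacks every $x_i$ other than $\sigma$. It does not depend on $j$.
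- In the SVPI case, $\lambda(j)=\max\{0,\,1-L/(z_g-j)\}$, where $L$ counts the occurrences in $g$ of values from $\{x_1,\dots,x_\ell\}$.

Define

$$F(\kappa,\mu)=\frac{\lambda(\kappa_g)}{\omega(\kappa_g)}\ \prod_{f\in H}V_f(\mu_f,\ \kappa_f+\delta_f).\tag{2}$$

**Lemma 2.** *Suppose that no group is small, and consider the admissible groundings with the given $t$ and $x_i$.*

*(a) Every such grounding with profile $(\kappa,\mu)$ has $NR\ge F(\kappa,\mu)$.*

*(b) For all nonnegative integer vectors $\kappa,\mu$ with sums $k,m$, some such grounding has this profile and $NR=F(\kappa,\mu)$.*

**Proof:** Condition on $K_u$. By the chain rule, $NR=P_1P_2P_3$, where

$$P_1=\frac{\Pr(\neg A)}{\Pr(A)},\qquad P_2=\Pr(\text{all }v_i\text{ lack }\sigma\mid\neg A),$$

$$P_3=\Pr(t\text{ lacks all }x_i\mid \neg A,\ \text{all }v_i\text{ lack }\sigma).$$

Since no group is small, the conditioning events have positive probability, and every profile in (b) can be realized by distinct individuals.

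In the MVPI cases, (1) and independence give

$$P_1=1/\omega(\kappa_g),\qquad P_2=\prod_{f\in H} V_f(\mu_f,\kappa_f+\delta_f),\qquad P_3=\lambda(\kappa_g).$$

This proves both claims.

In the SVPI case, $K_u$ removes $\kappa_f$ members and their values from $f$, and the rest are matched uniformly. If no $y_i$ is $\sigma$, then $P_1$ and $P_2$ are as above. Each removed copy of $\sigma$ deletes a factor from (1), which can only increase $P_1$ and $P_2$. Under the conditioning in $P_3$, the value of $t$ is uniform among the remaining non-$\sigma$ occurrences in $g$. There are at least $z_g-\kappa_g$ of these, and at most $L$ have a value among the $x_i$. Hence $P_3\ge\lambda(\kappa_g)$, which proves (a).

For (b), give the $u_i$ distinct non-$\sigma$ occurrences from their groups, and in $g$ use values outside $\{x_1,\dots,x_\ell\}$ first. Either all $L$ occurrences remain or $P_3=0$. In both events $P_3=\lambda(\kappa_g)$. ❑

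### 5.2 Proof of Theorem 1

If $BP=0$, take any grounding and replace every $(u_i,y_i)$ by $(u_1,y_1)$ and every $v_i$ by $v_1$. This only deletes conjuncts of $K$, and the result is congregated and attains $BP$. So assume $BP>0$. By Proposition 1, we may also assume that no group is small. Thus every $a_{f,r}\ge k+m+2$.

Fix $t$ and the $x_i$ as in a grounding that attains $BP$. Regard (2) as a function of *real* vectors $\kappa,\mu\ge0$ with sums at most $k$ and $m$. Let $\mathbf e_f$ be the unit vector of group $f$. By Lemmas 1 and 2, it suffices to show that $F$ is minimized at a point of the form $(k\mathbf e_d,\,m\mathbf e_f)$.

If $\lambda(k)=0$, then $F$ vanishes at $(k\mathbf e_g,m\mathbf e_g)$ and we are done. Otherwise $\lambda$ is positive on $[0,k]$. Multiply out the product in $\omega$:

$$\omega(j)=\prod_r\Bigl(1+\frac1{a_{g,r}-1-j}\Bigr)-1=\sum_{I\neq\varnothing}\ \prod_{r\in I}\frac1{a_{g,r}-1-j},$$

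where $I$ ranges over the nonempty sets of copies of $\sigma$ in $g$. Substituting into (2) gives

$$\frac1{F(\kappa,\mu)}=\sum_{I\ne\varnothing}\Biggl[\lambda(\kappa_g)\ \prod_{r\in I}(a_{g,r}-1-\kappa_g)\ \prod_{f\in H}\prod_r\Bigl(1-\frac{\mu_f}{a_{f,r}-\delta_f-\kappa_f}\Bigr)\Biggr]^{-1}.\tag{3}$$

Hold one of the vectors $\kappa,\mu$ fixed. Every factor in the brackets is positive and depends on at most one coordinate $w$ of the other vector. It is either a non-increasing affine function of $w$, or has the form $1-b/(c-w)$ with $b\ge0$ and $w<c$. So every factor is concave and non-increasing.

If $\varphi_1,\varphi_2,\dots$ are positive and concave, then each $-\log\varphi_i$ is convex, and hence so is

$$\frac1{\prod_i\varphi_i}=\exp\Bigl(-\sum_i\log\varphi_i\Bigr).$$

Therefore $1/F$ is non-decreasing in every coordinate, convex in $\kappa$ for fixed $\mu$, and convex in $\mu$ for fixed $\kappa$.

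Start from any $(\kappa,\mu)$ and increase coordinates until the sums are $k$ and $m$. This does not decrease $1/F$. Now $\kappa$ is a convex combination of the vectors $k\mathbf e_d$, so it can be replaced by one of them without decreasing $1/F$. In the same way, $\mu$ can then be replaced by some $m\mathbf e_f$. ❑

### 5.3 Sufficient Statistics

We now recover the formula behind the one-scan algorithm of [2]. For a target in $g$, choose the $x_i$ to be the $\ell$ most frequent values other than $\sigma$ in $g$, or to include all such values if there are fewer. Let $T_g(j)=\lambda(j)/\omega(j)$ for this choice.

This choice minimizes $\lambda(j)$ for every $j$. In the SVPI case, it maximizes $L$. In the MVPI cases, each distinct $x_i\ne\sigma$ with $c$ occurrences in $g$ contributes to $\lambda$ a factor $1-c/n_g$ (Set) or $(1-1/n_g)^c$ (Multiset), and both factors decrease with $c$.

**Theorem 2.** *Suppose $BP>0$. If some group is small, then $BP=1$. Otherwise $BP=1/(1+M)$, where $M$ is the least of the following three quantities, with all minima taken over $H$:*

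- $\min_g\ T_g(k)\,V_g(m,k+1)$,
- $(\min_g T_g(0))\cdot(\min_f V_f(m,k))$,
- $(\min_g T_g(k))\cdot(\min_f V_f(m,0))$.

**Proof:** The first claim follows from Proposition 1. Otherwise, by Section 5.2, the least negated ratio is the minimum of $F(k\mathbf e_d,m\mathbf e_f)$ over $d$, $f$ and the target's group $g$. Since $V_d(0,k)=1$, and $T_g(j)$ and $V_f(m,j)$ are non-increasing in $j$, we may take $d\in\{f,g\}$.

If $f=g$, we obtain $T_g(k)V_g(m,k+1)$. If $f\ne g$, we obtain $T_g(0)V_f(m,k)$ or $T_g(k)V_f(m,0)$. Allowing $f=g$ in these last two products does not change the overall minimum, because they are then at least $T_g(k)V_g(m,k+1)$. Hence $f$ and $g$ can be chosen separately. ❑

## 6. CONCLUSIONS & FUTURE WORK

Outside the boundary cases, congregation holds because the adversary's worst-case odds are convex in each allocation of individuals to groups. Expansion (3) shows this for both allocations and all three data models at once. It would be interesting to know which of the graph-based forms of knowledge suggested in [2] admit a similar expansion.

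## A. APPENDIX

**Proposition 1.** *If $BP>0$ and some group is small, then some congregated grounding has $\Pr(A\mid K)=1$.*

**Proof:** Let $g$ be small. Take a reconstruction $R$ in which exactly $z_f$ members of each $f\in H$ lack $\sigma$, and let $Z$ be the set of these members in $g$. Choose $t$ in $g$ outside $Z$. Take the $x_i$ from any admissible grounding. Choose the $u_i$ and $v_i$ as follows, and in the SVPI case read the $y_i$ off $R$.

- If $|Z|\ge2$, let the $u_i$ and $v_i$ together name exactly the members of $Z$, with repetitions as needed. This is possible because $2\le|Z|\le k+m$.
- If $|Z|\le1$, list the individuals other than $t$, starting with $Z$ and continuing with the others who lack $\sigma$ in $R$. Put all the $u_i$ (if any) on the first individual, and all the $v_i$ (if any) on the first unused one. The list is long enough because a grounding exists. For the same reason, in the MVPI cases with $k\ge1$ somebody can lack $\sigma$, so the first individual lacks it in $R$.

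In both cases the grounding is congregated and names every member of $Z$. It is admissible because $R$ satisfies $K_u\wedge A$. The event $K_u\wedge N$ would make all $z_g+1$ members of $Z\cup\{t\}$ lack $\sigma$, which is impossible. Hence $NR=0$, and Lemma 1 gives $\Pr(A\mid K)=1$. ❑
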